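# An Inexact-Restoration Method with Optimal Dimension-Free Complexity among Methods Based on the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type solvers for nonlinear programming see the constraints through their values, their Jacobian and Hessians of the Lagrangian. We prove that the worst-case number of such evaluations needed to find an $\varepsilon$-approximate KKT pair, uniformly in the dimension, is of order $\varepsilon^{-5/3}$. We assume bounded derivatives, an objective bounded below, a feasible starting point and a restoration step that can always be completed. All evaluations are made in a known convex set. An inexact-restoration method with a fixed step bound attains this order, and no deterministic or randomized method improves it. More generally, if the constraints are differentiated $q$ times and the Lagrangian $p>q$ times, the optimal exponent is $1+1/(q+\frac12)$. Without the restoration hypothesis, the same exponent is optimal for approximate Fritz John points.

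**Key words:** Inexact restoration, nonlinear programming, evaluation complexity, lower bounds, Hessian of the Lagrangian.

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ and a closed convex set $\Omega$.

Inexact-restoration (IR) methods ([1, 2]) alternate between a step towards feasibility and a step that lowers the objective or the Lagrangian along the linearized constraints. Birgin and Martínez ([3]) proved local convergence of this scheme. They regarded its order of convergence as evidence that the subproblem is an adequate model of (1). Their experiments also suggested that globalization mainly serves to keep the steps short.

We ask exactly how good that model is. The question is not confined to IR. Sequential quadratic programming, interior-point and augmented Lagrangian solvers also evaluate the Jacobian of $h$ and one linear combination of the Hessians $\nabla^2h_i$ at a time.

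For unconstrained problems the value of each derivative is known. With derivatives up to order $p$, a gradient of norm $\varepsilon$ can be reached in $O(\varepsilon^{-1-1/p})$ evaluations ([4, 5]), and this is optimal among dimension-free bounds ([6]). In particular, Hessians lower the exponent from $2$ to $3/2$.

For constrained problems, Bueno and Martínez ([7]) proved an $O(\varepsilon^{-2})$ bound for a first-order IR method. The second-order two-phase methods of [8, 9] need $O(\varepsilon_P^{-1/2}\varepsilon_D^{-3/2})$ evaluations to reach feasibility $\varepsilon_P$ and scaled stationarity $\varepsilon_D$. With equal tolerances this is again $O(\varepsilon^{-2})$. See [10] for recent work on penalty methods. The exponent $3/2$ has been reached for $\Omega=\mathbb R^n$ with uniformly independent constraint gradients ([11]). It has also been reached for least-squares and composite problems when the Hessian of every component is available ([12, 13]).

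We prove that, with the usual information and under the assumptions of Section 2, the optimal dimension-free exponent is $5/3$. This is one case of a general rule: *all further derivatives of the Lagrangian together are worth exactly half a derivative of the constraints*. The optimal method is an IR method that accepts every step and never changes its step bound.

The exponent has a simple explanation. A tangent step of length $\Delta$ changes $h$ by an unknown vector of size $\Delta^2$. The Hessian of the Lagrangian predicts the component of that vector along the current value of $h$, so successive errors can be made to add like orthogonal vectors. Along a path of unit length they amount to $\Delta^{3/2}$. Hence $\Delta=\varepsilon^{2/3}$ is affordable, and each step gains $\varepsilon\Delta=\varepsilon^{5/3}$.

The lower bound is harder. The feasibility tolerance $\varepsilon$ is much larger than $\Delta^2$, so a method may ignore many small constraints at once. We need problems that have no accessible critical pairs, whichever constraints are ignored.

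Section 2 gives the method and the upper bounds. Section 3 constructs the hard problems, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Complexity of Inexact Restoration

We use Euclidean norms and the induced norms on multilinear maps. Let $P$ be the projection onto $\Omega$. As in [3], define

$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad G(x,\lambda)=P(x-\nabla L(x,\lambda))-x .$$

A pair $(x,\lambda)\in\Omega\times\mathbb R^m$ is *$\varepsilon$-critical* if

$$\|h(x)\|\le\varepsilon\quad\text{and}\quad\|G(x,\lambda)\|\le\varepsilon .$$

A point $x\in\Omega$ is an *$\varepsilon$-Fritz John point* if $\|h(x)\|\le\varepsilon$ and

$$\|P(x-\lambda_0\nabla f(x)-h'(x)^T\lambda)-x\|\le\varepsilon$$

for some unit vector $(\lambda_0,\lambda)$ with $\lambda_0\ge0$. We will use the standard inequality

$$\|P(x-\alpha g)-x\|\le\max\{1,\alpha\}\,\|P(x-g)-x\|\qquad(x\in\Omega,\ \alpha>0). \tag{2}$$

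Fix integers $1\le q\le p$. A *$(p,q)$-evaluation* at $(x,\lambda)\in\Omega\times\mathbb R^m$ returns:

- the derivatives of $h$ at $x$ of orders $0,\dots,q$;
- the derivatives of $f$ and of $\langle\lambda,h\rangle$ at $x$ of orders $0,\dots,p$.

The usual solver interface is $(p,q)=(2,1)$. A *method* knows $\Omega$, the starting point $x_0$, the tolerance and the constant $\gamma$ below. It chooses its queries and its output as measurable functions of the previous answers and, if it is randomized, of a random seed. Only evaluations are counted.

We assume that $f$ and $h$ are $C^{p+1}$ near $\Omega$. Our hypotheses involve one constant $\gamma\ge1$.

**(A1)** On $\Omega$, $\|D^jf\|\le\gamma$ and $\|D^jh\|\le\gamma$ for $1\le j\le p+1$. The point $x_0$ is feasible, and $f(x_0)-\inf_\Omega f\le\gamma$.

**(A2)** For every $x\in\Omega$ there is $y\in\Omega$ with $\|h(y)\|\le\frac12\|h(x)\|$ and $\|y-x\|\le\gamma\|h(x)\|$.

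Hypothesis (A2) says that the feasibility phase (6)–(7) of [3] can be completed. It allows dependent constraints.

For $\mu\in(0,1]$, define

$$\nu=\min\{p,q+\tfrac12\},\qquad \Delta=\mu^{1/\nu},\qquad K=10\gamma^2,\qquad c_1=1+\gamma(1+K)+\gamma^2 .$$

Then

$$\Delta^p\le\mu\quad\text{and}\quad\Delta^{q+1/2}\le\mu. \tag{3}$$

Given $y\in\Omega$, put $\lambda=h(y)/\mu$ and

$$\ell(d)=\sum_{j=1}^p\frac{D_x^jL(y,\lambda)[d]^j}{j!},\qquad v(d)=\sum_{j=1}^q\frac{D^jh(y)[d]^j}{j!},$$

$$M(d)=\ell(d)+\frac2\mu\|v(d)\|^2+\frac{c_1\mu}{\Delta}\|d\|^2 .$$

For $(p,q)=(2,1)$, this is the quadratic model of the Lagrangian with a penalty on $h'(y)d$, as in stabilized SQP ([14]), and a proximal term.

We call a step $d$ *admissible* if $z=y+d\in\Omega$, $\|d\|\le\Delta$, $M(d)\le0$, and

$$\|d\|=\Delta\quad\text{or}\quad\|P(z-\nabla M(d))-z\|\le\mu. \tag{4}$$

Global minimization of $M$ is not required. The projected gradient method on $\{d: y+d\in\Omega,\ \|d\|\le\Delta\}$, started at $0$, finds an admissible step in finitely many iterations without new evaluations.

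An admissible step is *short* if $\|d\|<\Delta$ and $\|v(d)\|^2<c_1\mu^2\Delta$. For the analysis we define

$$\Phi(x)=f(x)+\frac{\|h(x)\|^2}{2\mu}.$$

**Lemma 2.1.** Assume the derivative bounds in (A1). Let $\|h(y)\|\le K\mu$, let $d$ be admissible, and put $z=y+d$.

(a) If $d$ is not short, then $\Phi(z)\le\Phi(y)-\mu\Delta$.

(b) If $d$ is short and $\lambda_+=\lambda+4v(d)/\mu$, then $\|\lambda_+-\lambda\|\le4\sqrt{c_1\Delta}$ and $(z,\lambda_+)$ is $8c_1\mu$-critical.

*Proof.* Since $\lambda=h(y)/\mu$,

$$\Phi(z)-\Phi(y)=L(z,\lambda)-L(y,\lambda)+\frac{\|h(z)-h(y)\|^2}{2\mu}.$$

By Taylor's theorem, (3) and $M(d)\le0$,

$$\begin{aligned}
\Phi(z)-\Phi(y)&\le \ell(d)+\gamma(1+K)\Delta^{p+1}+\frac{\|v(d)\|^2+\gamma^2\Delta^{2q+2}}{\mu}\\
&\le-\frac{\|v(d)\|^2}{\mu}-\frac{c_1\mu}{\Delta}\|d\|^2+(c_1-1)\mu\Delta .
\end{aligned}$$

If $d$ is not short, one of the first two terms in the last line is at most $-c_1\mu\Delta$. This proves (a).

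Let $d$ be short. The bound on $\lambda_+-\lambda$ is immediate. Moreover,

$$\nabla L(z,\lambda_+)-\nabla M(d)=\nabla L(z,\lambda)-\nabla\ell(d)+(h'(z)-v'(d))^T(\lambda_+-\lambda)-\frac{2c_1\mu}{\Delta}d .$$

By (3) and $\gamma\le\sqrt{c_1}$, this vector has norm at most

$$\gamma(1+K)\Delta^p+4\gamma\sqrt{c_1}\,\Delta^{q+1/2}+2c_1\mu\le7c_1\mu .$$

Since $P$ is nonexpansive, (4) gives $\|G(z,\lambda_+)\|\le8c_1\mu$. Finally,

$$\|h(z)\|\le K\mu+\|v(d)\|+\gamma\Delta^{q+1}\le3c_1\mu .\qquad\square$$

**Algorithm 2.1.** Set $\mu=\varepsilon/(8c_1)$ and $y=x_0$.

**Step 1.** *Feasibility Phase.* While $\|h(y)\|>K\mu$, replace $y$ by a solution of the convex problem

$$\min_w\|h(y)+h'(y)(w-y)\|\quad\text{s.t.}\quad w\in\Omega,\ \|w-y\|\le\gamma\|h(y)\|. \tag{5}$$

**Step 2.** *Optimality Phase.* Set $\lambda=h(y)/\mu$ and compute an admissible step $d$.

**Step 3.** *Stopping Test.* If $d$ is short, return $(y+d,\ \lambda+4v(d)/\mu)$. Otherwise replace $y$ by $y+d$ and go to Step 1.

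**Theorem 2.1.** Assume (A1) and (A2), and let $\varepsilon$ be so small that $K\mu+\gamma\Delta\le1/(4\gamma^3)$. Then Algorithm 2.1 returns an $\varepsilon$-critical pair after at most

$$2+2\gamma\,(8c_1/\varepsilon)^{1+1/\nu}$$

$(p,q)$-evaluations.

*Proof.* Whenever Step 1 is entered, $\|h(y)\|\le K\mu+\gamma\Delta\le1/(4\gamma^3)$. The point provided by (A2) is feasible for (5). Applying Taylor's theorem to that point and to the solution $w$ of (5), we get

$$\|h(w)\|\le\tfrac12\|h(y)\|+\gamma^3\|h(y)\|^2\le\tfrac34\|h(y)\| .$$

Thus the bound on $\|h(y)\|$ persists throughout Step 1. Since $\|h(y)\|>10\gamma^2\mu$ during that step,

$$\Phi(w)-\Phi(y)\le\gamma^2\|h(y)\|-\frac{7}{32\mu}\|h(y)\|^2\le-\gamma^2\|h(y)\|\le-\mu\Delta .$$

Together with Lemma 2.1(a), this shows that every change of $y$ lowers $\Phi$ by at least $\mu\Delta$. By (A1), there are at most $\gamma/(\mu\Delta)$ changes. Each point $y$ needs at most two evaluations, one to obtain $h(y)$ and one with $\lambda=h(y)/\mu$. Lemma 2.1(b) applies to the output. □

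We can dispense with (A2) by combining Lemma 2.1 with the moving targets of Cartis, Gould and Toint ([8]).

**Theorem 2.2.** Assume only (A1). For small $\varepsilon$, a deterministic method finds an $\varepsilon$-Fritz John point in $O(\varepsilon^{-1-1/\nu})$ $(p,q)$-evaluations. The constants depend only on $\gamma$, $p$ and $q$.

*Proof.* Given $y\in\Omega$ with $\|h(y)\|\le\mu$, initially $y=x_0$, define

$$t=f(y)-\sqrt{\mu^2-\|h(y)\|^2},\qquad r(x,\xi)=(f(x)+\xi-t,\ h(x)).$$

Then $\|r(y,0)\|=\mu$. Apply Lemma 2.1 at $(y,0)$ with objective $0$, constraint map $r$, set $\Omega\times[0,\infty)$ and constant $3\gamma$. Two evaluations supply the required derivatives. Let $(z,\xi)$ be the resulting point.

Suppose that the step is not short. Then $\|r(z,\xi)\|^2\le\mu^2-2\mu^2\Delta$, and we continue from $z$ with a new target $t_+$. Put $a=f(z)+\xi-t$ and $a_+=f(z)-t_+\in[0,\mu]$. Since $a_+^2-a^2\ge2\mu^2\Delta$,

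$$t-t_+=a_+-a+\xi\ge a_+-|a|\ge\mu\Delta .$$

The targets start at $f(x_0)-\mu$ and are never below $\inf_\Omega f-\mu$. Hence at most $\gamma/(\mu\Delta)$ steps are not short.

A short step gives $\|h(z)\|=O(\mu)$ and a multiplier $(\lambda_0,\lambda)$ of norm $1+O(\sqrt\Delta)$ whose projected residual is $O(\mu)$. If $\lambda_0<0$, the $\xi$-component of that residual equals $|\lambda_0|$. We may therefore replace $\lambda_0$ by $\max\{\lambda_0,0\}$ and keep a residual $O(\mu)$. Normalize the multiplier using (2), and take $\mu$ to be a small multiple of $\varepsilon$. □

**Remark 2.1.** The exponent is $2$ for $(p,q)=(1,1)$, $5/3$ for $(2,1)$ and $3/2$ for $(2,2)$. When $p=q$ it coincides with the unconstrained exponent of [5, 6]. The next two sections prove that it is optimal whenever $p>q$.

## 3 A Family of Hard Problems

From now on, $C$ denotes constants that depend only on $q$ unless otherwise stated. The letters $y,z,w$ now denote blocks of variables. Let $k$ and $D$ be large integers, and put

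$$\eta=k^{-q-1/2},\qquad B=\lceil1/\eta\rceil,\qquad T=B(k+2).$$

The problem has $B$ *stages*. Stage $b$ has the following variables, each in $\mathbb R^D$:

$$y_{b,0},\dots,y_{b,k},\qquad z_{b,1},\dots,z_{b,k+1},\qquad w_b .$$

Let $u\in\mathbb R^N$, with $N=2B(k+1)D$, collect all the $y_{b,j}$ and $z_{b,j}$. The unknown is $x=(u,w,s,\tau)$, where $s\in\mathbb R^N$ and $\tau\in\mathbb R$. We take $x_0=0$ and define $\Omega$ by

$$\begin{gathered}
u\ge0,\qquad\|u\|_1\le12,\qquad z_{b,j}\le1/k\ \ (j\le k),\qquad z_{b,k+1}\le1,\\
w_b\ge0,\qquad\|w_b\|_1\le1,\qquad\|s\|\le\tau .
\end{gathered}$$

Inequalities on vectors are entrywise. Thus $\Omega$ is the product of a polytope and a second-order cone.

A *key* is a choice of indices $\kappa(b,j)\in\{1,\dots,D\}$ for $1\le b\le B$ and $0\le j\le k+1$. It *marks* the coordinates

$$Y_{b,j}=y_{b,j}[\kappa(b,j)],\qquad Z_{b,j}=z_{b,j}[\kappa(b,j)],\qquad W_b=w_b[\kappa(b,k+1)].$$

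We put $W_0=1$. The pairs $(Y_{b,j},Z_{b,j+1})$, $0\le j\le k$, are called *links*.

Let $E$ be the linear map on $\mathbb R^N$ that leaves unmarked coordinates unchanged and replaces each link $(Y,Z)$ by $(Y-Z,0)$. The constraint map is

$$h(x)=(Eu)^{q+1}+\rho(u)-s, \tag{6}$$

where the power is taken entrywise. Here $\rho$ is any homogeneous polynomial map of degree $q+1$ such that

$$\|D^j\rho(u)\|\le\eta^2\qquad(\|u\|\le12,\ j\ge0). \tag{7}$$

This perturbation will be used to conceal the key.

Fix two nondecreasing $C^\infty$ functions $\psi$ and $\chi$ such that:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$;
- $\chi=0$ on $(-\infty,\frac14]$, while $\chi\ge1$ and $\chi'\ge1$ on $[\frac12,1]$.

Define

$$g_b=Y_{b,0}+k\sum_{j=1}^k\langle y_{b,j},z_{b,j}\rangle+\chi(Z_{b,k+1})W_b,\qquad \omega_b=\psi(W_{b-1})\,(1-\psi(W_b)).$$

On $\Omega$ we have $0\le g_b\le\bar g:=12+\chi(1)$. With $\Lambda=3\cdot12^q$ and $A=1+\bar g\max\psi'$, the objective is

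$$f(x)=\Lambda\tau-\eta\sum_{b=1}^BF_b,\qquad F_b=\omega_bg_b+A\,\chi(W_b)(1+W_{b-1}). \tag{8}$$

Informally, the variables $W_b$ switch the stages on one after another, in the manner of the chain in [6]. Within a stage, raising both ends of a link leaves $Eu$ unchanged. When $Z_{b,j}$ reaches its upper bound, the objective pushes $Y_{b,j}$, which is tied to $Z_{b,j+1}$. This push persists however much the constraints are violated. Unmarked coordinates offer the same gain in $f$, but using many of them costs more through $\tau$.

**Lemma 3.1.** For every $p\ge q$ there is $\gamma_0(p,q)$ such that all these problems satisfy (A1) and (A2) with $\gamma=\gamma_0(p,q)$.

*Proof.* In this proof constants may also depend on $p$. Let $u_b$ be the part of $u$ in stage $b$. On $\Omega$,

$$0\le F_b\le C,\qquad\|\nabla F_b\|\le C(1+k\|u_b\|),\qquad\|D^jF_b\|\le Ck\quad(2\le j\le p+1).$$

The $F_b$ with even index involve disjoint sets of variables, and so do those with odd index. Hence the gradient of $\sum F_b$ is bounded by $C(\sqrt B+k)$, and its derivatives of orders $2,\dots,p+1$ by $Ck$. Since $\eta k\le1$, $\eta B\le2$ and $f(0)=0$, the bounds on $f$ follow.

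The bounds on $h$ follow from (7), $\|E\|\le\sqrt2$ and $\|u\|\le12$, because the norm of an entrywise product is at most the product of the norms. Also $h(0)=0$.

Finally, replacing $(s,\tau)$ by $(s+h(x),\tau+\|h(x)\|)$ gives a feasible point at distance $\sqrt2\|h(x)\|$. □

In particular, restoration is exact and explicit for these problems. The smallest singular value of $h'(x)$ is at least $1$, and Robinson's constraint qualification holds at every feasible point.

**Theorem 3.1.** There are $c_0>0$ and $k_0$, depending only on $q$, with the following property. If $k\ge k_0$ and $\varepsilon\le c_0\eta$, then every $\varepsilon$-critical pair $(x,\lambda)$ of the problem (6)–(8) satisfies $W_B>1/4$.

*Proof.* Suppose that $W_B\le1/4$. We take $c_0$ small and $k_0$ large as needed.

*(i) Passing to the projected point.* Let $x'=P(x-\nabla L(x,\lambda))$. Then $\|x'-x\|\le\varepsilon$ and

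$$\langle\nabla L(x,\lambda)+x'-x,\ \xi-x'\rangle\ge0\qquad\text{for all }\xi\in\Omega. \tag{9}$$

The second-order cone is self-dual. Hence $(-\lambda+s'-s,\ \Lambda+\tau'-\tau)$ belongs to it and is orthogonal to $(s',\tau')$. It follows that

$$\|\lambda\|\le\Lambda+2\varepsilon\le2\Lambda,\qquad\langle\lambda,s'\rangle\ge(\Lambda-2\varepsilon)\|s'\|\ge\tfrac12\Lambda\|s'\|. \tag{10}$$

By (9), (10) and Lemma 3.1, $\|h(x')\|\le C\varepsilon$ and

$$\langle\nabla L(x',\lambda),d\rangle\ge-C\varepsilon\|d\| \tag{11}$$

for every feasible direction $d$ of $\Omega$ at $x'$.

In the rest of the proof all coordinates refer to $x'$. In particular, $W_B<1/2$. Put $e=Eu$ and $Q=e^{q+1}$. Then $\|Q-s'\|\le C\varepsilon+\eta^2$, and (10) gives

$$(q+1)\langle\lambda,Q\rangle\ge\Lambda\|Q\|-C(\varepsilon+\eta^2). \tag{12}$$

*(ii) Exactly one stage is switched on.* Suppose that $W_b<3/4$. Consider the direction from $w_b$ to its marked unit vector. It has norm at most $2$, raises $W_b$ at a rate above $1/4$, and does not affect $h$. Thus (11) gives $-\partial f/\partial W_b\le C\varepsilon<\eta$. Differentiating (8) and discarding nonnegative terms, we obtain

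$$A\chi'(W_b)+A\chi(W_{b+1})+\omega_b\,\chi(Z_{b,k+1})-\bar g\,\psi'(W_b)<1, \tag{13}$$

where $W_{B+1}=0$. By the choice of $A$, this forces $W_b<1/2$ and $W_{b+1}<1/2$.

Now let $b$ be the first index with $W_b<3/4$. By induction, $W_{b'}<1/2$ for all $b'\ge b$. Therefore $\omega_b=1$ and $\omega_{b'}=0$ for $b'\ne b$, so that

$$\nabla_uf=-\eta\nabla_ug_b .$$

Since $\psi'(W_b)=0$, inequality (13) also gives $Z_{b,k+1}<1/2$.

*(iii) A feasible direction.* Let $j\in\{0,\dots,k\}$ be the first index for which $Z_{b,j+1}$ is strictly below its upper bound. Let $a\in\mathbb R^N$ have ones at the two ends of the link $(Y_{b,j},Z_{b,j+1})$ and zeros elsewhere. Either $j=0$ or $Z_{b,j}=1/k$, so $\partial g_b/\partial Y_{b,j}=1$. All partial derivatives of $g_b$ are nonnegative on $\Omega$. Hence

$$Ea=0,\qquad\langle\nabla_ug_b,a\rangle\ge1. \tag{14}$$

Define $\hat u$ by giving both ends of each link $(Y_{b,i},Z_{b,i+1})$ of stage $b$ the value $Z_{b,i+1}$, and setting every other coordinate to zero. Then $E\hat u=0$ and $\|\hat u\|_1\le4$. Put

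$$d=\hat u+4a-u,$$

with zero components in $(w,s,\tau)$. This direction is feasible. Indeed, $\hat u+4a$ is nonnegative and has $\ell_1$-norm at most $12$. It can violate only the upper bound on $Z_{b,j+1}$, which is inactive at $x'$. Moreover, $\|d\|\le24$.

*(iv) The slope along $d$.* Put $\beta=\sqrt k\,\|e\|$. In stage $b$ we have $u-\hat u=e$, and $e$ vanishes at the marked $z$-coordinates. The marked $y$-coordinates contribute at most $\sqrt{k+1}\,\|e\|$ to $\langle\nabla_ug_b,e\rangle$. Each unmarked pair $y_{b,i}[c],z_{b,i}[c]$ with $1\le i\le k$ contributes $2k\,y_{b,i}[c]\,z_{b,i}[c]$, and these terms add up to at most $k\|e\|^2$. So

$$\langle\nabla_ug_b,\ u-\hat u\rangle\le2\beta+\beta^2. \tag{15}$$

Since $Ed=-e$, the derivative of $(Eu)^{q+1}$ along $d$ is $-(q+1)Q$. By Hölder's inequality and $\|e\|_1\le12$,

$$\eta\,\beta^{2q+1}=\|e\|^{2q+1}\le\|e\|_1^q\,\|Q\|\le12^q\|Q\|. \tag{16}$$

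Combining (7), (12) and (14)–(16), we find

$$\langle\nabla L(x',\lambda),d\rangle\le\eta\,(-4+2\beta+\beta^2-3\beta^{2q+1})+C(\varepsilon+\eta^2).$$

The expression in parentheses is at most $-1$ for all $\beta\ge0$. Thus (11) yields $\eta\le C(\varepsilon+\eta^2)$, which is false for small $c_0$ and large $k_0$. □

## 4 Lower Bounds

It remains to show that a point with $W_B>1/4$ cannot be found in fewer than $T-1$ evaluations. Fix $k\ge k_0$ and a method that makes at most $T-2$ evaluations. We regard its output as one more query, and repeat that query if necessary, so that there are exactly $T-1$ queries.

List the entries of the key in lexicographic order as $\kappa_1,\dots,\kappa_T$. Each link is determined by two consecutive entries. Therefore

$$(Eu)^{q+1}=u^{q+1}+\sum_{i<T}H_i(u),$$

where $H_i$ depends only on $\kappa_i$ and $\kappa_{i+1}$. If these entries define a link $(Y,Z)$, the components of $H_i$ at its two ends are $(Y-Z)^{q+1}-Y^{q+1}$ and $-Z^{q+1}$, and all others vanish. If $i$ ends a stage, $H_i=0$. We represent such maps by tensors in $(\mathbb R^N)^{\otimes(q+2)}$, with the first slot for the output.

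Let $V_t\subset\mathbb R^N$ be the span of the $u$-parts and the multipliers of the first $t$ queries, and let $\Pi_t$ be the orthogonal projector onto it. For a tensor $H$, let $H^{[t]}$ be obtained by applying $I-\Pi_t$ in every slot.

We measure how much the first $t$ queries have explored the possible value $c$ of $\kappa_i$. Let $\pi_t(i,c)$ be the sum of the following terms:

- the diagonal entries of $\Pi_t$ at the coordinates of $u$ that $\kappa_i=c$ would mark;
- if $i$ ends stage $b$, the values of $w_b[c]$ in the first $t$ queries.

This quantity is nondecreasing in $t$. Since $\dim V_t\le2t$ and $\|w_b\|_1\le1$,

$$\sum_{c=1}^D\pi_t(i,c)\le3t. \tag{17}$$

Finally, let $f_t$ be obtained from (8) by replacing $\psi(W_b)$, $\chi(W_b)$ and $\chi(Z_{b,k+1})$ by zero for every stage $b$ whose last key index exceeds $t$. The function $f_t$ depends only on $\kappa_1,\dots,\kappa_{t+1}$.

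**Lemma 4.1.** Suppose that $\pi_t(i,\kappa_i)\le\alpha<48^{-2}$ for all $i>t$. Then:

(a) $f=f_t$ in a neighborhood of the $t$th query point;

(b) $\|H_i-H_i^{[t]}\|_F\le C\sqrt\alpha$ for $i>t$, where $\|\cdot\|_F$ is the Frobenius norm.

*Proof.* At the $t$th query, a coordinate of $u$ marked by some $\kappa_i$ with $i>t$ is at most $12\sqrt\alpha<1/4$. A coordinate of $w$ marked by such an entry is at most $\alpha$. So the terms removed from $f$ vanish nearby, which proves (a).

For (b), $H_i$ is a combination of at most $C$ tensor products of marked unit vectors, with bounded coefficients. The map $I-\Pi_t$ moves each of these vectors by at most $\sqrt\alpha$. □

For deterministic methods we use a resisting oracle ([15]).

**Theorem 4.1.** Let $\varepsilon\le c_0\eta$. For every deterministic method that makes at most $T-2$ $(p,q)$-evaluations, there is a problem of Section 3, of dimension polynomial in $k$, on which its output is not $\varepsilon$-critical.

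*Proof.* Choose $\kappa_1$ arbitrarily. On receiving query $t$, use (17) to choose $\kappa_{t+1}$ with $\pi_t(t+1,\kappa_{t+1})\le3T/D$. Answer with the objective $f_t$ and the constraint map

$$u^{q+1}+\sum_{i\le t}H_i^{[i-1]}(u)-s .$$

At the end, define $\rho=\sum_{i<T}(H_i^{[i-1]}-H_i)$.

By monotonicity, $\pi_t(i,\kappa_i)\le3T/D$ whenever $i>t$. Take $D$ to be a sufficiently large constant multiple of $T^3\eta^{-4}$. Then Lemma 4.1 applies, and it gives $\|\rho\|_F\le CT\sqrt{T/D}$. Hence (7) holds.

We check that the answers are those of the resulting problem. For $f$ this is Lemma 4.1(a). For $h$, let $i>t$. The $u$-part and the multiplier of query $t$ lie in $V_{i-1}$. Since $H_i$ is homogeneous of degree $q+1$, the derivatives of $H_i^{[i-1]}$ of orders $0,\dots,q$ vanish at that query. Its inner product with the multiplier vanishes identically. So the omitted terms do not affect the answer.

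The output satisfies $W_B\le3T/D<1/4$, and Theorem 3.1 completes the proof. □

Against a randomized method, the problem must be fixed in advance. A single random multiplier would expose all the $H_i$ if $\rho$ were zero. We therefore take $\rho$ to be Gaussian noise. Hiding a planted structure in this way, and controlling adaptive queries by truncated likelihood ratios, follows Simchowitz, El Alaoui and Recht ([16]).

**Lemma 4.2.** Let $X$ be a Gaussian vector with mean $S$ and covariance $\sigma^2I$. A procedure observes the projections of $X$ onto subspaces $O_1\subset\dots\subset O_r$, each chosen from the preceding observations. Let $\Pi$ be the projector onto $O_r$. If $\mathcal E$ is an event determined by the observations, on which $\|\Pi S\|^2\le\zeta\sigma^2$, then

$$\mathbb P_S(\mathcal E)\le\big(\exp(\zeta)\,\mathbb P_0(\mathcal E)\big)^{1/2}.$$

*Proof.* Given the past, each new observation is Gaussian on the orthogonal complement of $O_{j-1}$ in $O_j$. Multiplying the density ratios, we see that the likelihood ratio of the observations, for mean $S$ against mean $0$, is

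$$R_S=\exp\big(\sigma^{-2}(\langle\Pi S,X\rangle-\tfrac12\|\Pi S\|^2)\big).$$

We have $R_S^2=R_{2S}\exp(\|\Pi S\|^2/\sigma^2)$ and $\mathbb E_0R_{2S}=1$. Now apply the Cauchy–Schwarz inequality to $\mathbb E_0[R_S1_{\mathcal E}]$. □

**Theorem 4.2.** Let $\varepsilon\le c_0\eta$. For every randomized method that makes at most $T-2$ $(p,q)$-evaluations, there is a problem of Section 3 on which its output is $\varepsilon$-critical with probability at most $1/9$.

*Proof.* Choose the entries of the key independently and uniformly. Let $\rho$ be given by an independent tensor $\Gamma$ with independent $\mathcal N(0,\sigma^2)$ entries.

The unit sphere of $\mathbb R^N$ has a $1/(2q+4)$-net with at most $C^N$ points. The operator norm of $\Gamma$ is at most twice its largest absolute value on tuples from that net. By a union bound, this norm is at most $C\sigma\sqrt N$ with probability at least $9/10$. Taking $\sigma$ to be a small constant multiple of $\eta^2/\sqrt N$, we obtain (7) with that probability.

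Let $O_t$ be the orthogonal complement of $(V_t^\perp)^{\otimes(q+2)}$. The projection of a tensor $H$ onto $O_t$ is $H-H^{[t]}$. The answer to query $t$ involves $\Gamma+\sum_iH_i$ only through contractions in which some slot holds a vector of $V_t$. So it depends on that tensor only through its projection onto $O_t$.

We will choose numbers $1=\theta_0<\theta_1<\dots<\theta_{T-1}$ independent of $D$, and then take $D>48^2\theta_{T-1}$. Let $\mathcal A_t$ be the event that

$$\pi_r(i,\kappa_i)\le\theta_r/D\qquad\text{for all }r\le t\text{ and }i>r .$$

By Lemma 4.1(a), answering each query $r$ with $f_r$ in place of $f$ does not change the run as long as these events hold. We may therefore compute their probabilities with the modified answers.

Fix $t\in\{1,\dots,T-1\}$ and put $S=\sum_{i\ge t}H_i$. Consider the *null experiment*, in which $S$ is deleted from the constraint map. Its first $t-1$ answers involve the key only through $\kappa_1,\dots,\kappa_t$. Its first $t$ queries are thus independent of the $\kappa_i$ with $i>t$. By (17) and Markov's inequality,

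$$\mathbb P_{\rm null}(\mathcal A_{t-1}\setminus\mathcal A_t)\le3T^2/\theta_t .$$

On $\mathcal A_{t-1}$, Lemma 4.1(b) and $N\le2TD$ give

$$\sigma^{-2}\|S-S^{[t-1]}\|_F^2\le\frac{CT^2\theta_{t-1}}{D\sigma^2}\le J\theta_{t-1},$$

where $J=CT^3\eta^{-4}$ does not depend on $D$.

Condition on the key and on the seed of the method. The event $\mathcal A_{t-1}\setminus\mathcal A_t$ is then determined by the projections onto $O_1,\dots,O_{t-1}$. Apply Lemma 4.2, and average using Jensen's inequality. This gives

$$\mathbb P(\mathcal A_{t-1}\setminus\mathcal A_t)\le\big(3T^2\exp(J\theta_{t-1})/\theta_t\big)^{1/2}.$$

With $\theta_t=300\,T^4\exp(J\theta_{t-1})$, the right-hand side equals $1/(10T)$. Since $\mathcal A_0$ always holds, $\mathbb P(\mathcal A_{T-1})\ge9/10$.

On $\mathcal A_{T-1}$ the output has $W_B<1/4$. By Theorem 3.1, the probability of success, conditional on (7), is at most $(1/10)/(9/10)=1/9$. Some fixed key and some fixed $\rho$ satisfying (7) therefore give the same bound. □

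We can now state the main result.

**Theorem 4.3.** Let $1\le q<p$ and $\gamma\ge\gamma_0(p,q)$. Consider all problems (1), of all dimensions, that satisfy (A1) and (A2). As $\varepsilon\to0$, the least number of $(p,q)$-evaluations that suffices to find an $\varepsilon$-critical pair of every such problem is

$$\Theta\big(\varepsilon^{-(2q+3)/(2q+1)}\big).$$

This holds for deterministic methods and for randomized methods that succeed with probability at least $1/2$. The same order is optimal for finding $\varepsilon$-Fritz John points under (A1) alone. For $q=1$ and every $p\ge2$, the order is $\varepsilon^{-5/3}$.

*Proof.* The upper bounds are Theorems 2.1 and 2.2, with $\nu=q+\frac12$.

For the lower bound, let $k$ be the largest integer with $c_0k^{-q-1/2}\ge\varepsilon$. Then $T\ge k^{q+3/2}$, which is at least a constant times $\varepsilon^{-(2q+3)/(2q+1)}$. Apply Lemma 3.1 and Theorems 4.1 and 4.2.

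Finally, let $x$ be an $\varepsilon$-Fritz John point of a problem of Section 3, with multiplier $(\lambda_0,\lambda)$. The argument for (10) gives $\|\lambda\|\le\lambda_0\Lambda+2\varepsilon$. Since $\lambda_0+\|\lambda\|\ge1$, we have $\lambda_0\ge1/(2+2\Lambda)$ for $\varepsilon\le1/4$. By (2), the pair $(x,\lambda/\lambda_0)$ is $(2+2\Lambda)\varepsilon$-critical. If $k$ is chosen for this larger tolerance, Theorem 3.1 forces $W_B>1/4$. This is the event bounded in the proofs of Theorems 4.1 and 4.2. □

## 5 Conclusions

Under (A1) and (A2), the worst-case quality of the model used by inexact restoration can be measured exactly. Linearized constraints and Hessians of the Lagrangian give the dimension-free exponent $5/3$. Neither higher derivatives of the Lagrangian nor randomization lowers it. The individual Hessians of the constraints lower it to $3/2$.

The result also supports the view of globalization expressed in [3]. When the problem constants are known, restoration and a fixed control of the step already give the optimal order. No merit function, filter or acceptance test can improve that order with the same information.

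The lower bounds have a definite scope. They concern evaluations inside $\Omega$ and a dimension that grows as $\varepsilon$ decreases. The growth is polynomial for deterministic methods, but our proof for randomized methods needs a tower of exponentials. The hard problems also use a set $\Omega$ that is the product of a polytope and a second-order cone. For a box, or for $\Omega=\mathbb R^n$, our upper bounds remain valid, but we have not proved that they are optimal.

## References

[1] MARTÍNEZ, J.M., and PILOTTA, E.A., *Inexact-Restoration Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 135–163, 2000.

[2] MARTÍNEZ, J.M., *Inexact-Restoration Method with Lagrangian Tangent Decrease and New Merit Function for Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 111, pp. 39–58, 2001.

[3] BIRGIN, E.G., and MARTÍNEZ, J.M., *Local Convergence of an Inexact-Restoration Method and Numerical Experiments*, Journal of Optimization Theory and Applications, Vol. 127, pp. 229–247, 2005.

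[4] NESTEROV, Y., and POLYAK, B.T., *Cubic Regularization of Newton Method and Its Global Performance*, Mathematical Programming, Vol. 108, pp. 177–205, 2006.

[5] BIRGIN, E.G., GARDENGHI, J.L., MARTÍNEZ, J.M., SANTOS, S.A., and TOINT, Ph.L., *Worst-Case Evaluation Complexity for Unconstrained Nonlinear Optimization Using High-Order Regularized Models*, Mathematical Programming, Vol. 163, pp. 359–368, 2017.

[6] CARMON, Y., DUCHI, J.C., HINDER, O., and SIDFORD, A., *Lower Bounds for Finding Stationary Points I*, Mathematical Programming, Vol. 184, pp. 71–120, 2020.

[7] BUENO, L.F., and MARTÍNEZ, J.M., *On the Complexity of an Inexact Restoration Method for Constrained Optimization*, SIAM Journal on Optimization, Vol. 30, pp. 80–101, 2020.

[8] CARTIS, C., GOULD, N.I.M., and TOINT, Ph.L., *On the Evaluation Complexity of Cubic Regularization Methods for Potentially Rank-Deficient Nonlinear Least-Squares Problems and Its Relevance to Constrained Nonlinear Optimization*, SIAM Journal on Optimization, Vol. 23, pp. 1553–1574, 2013.

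[9] CARTIS, C., GOULD, N.I.M., and TOINT, Ph.L., *On the Evaluation Complexity of Constrained Nonlinear Least-Squares and General Constrained Nonlinear Optimization Using Second-Order Methods*, SIAM Journal on Numerical Analysis, Vol. 53, pp. 836–851, 2015.

[10] GOYENS, F., and GRAPIGLIA, G.N., *Complexity of Quadratic Penalty Methods with Adaptive Accuracy under a PL Condition for the Constraints*, arXiv:2601.02134, 2026.

[11] DIMOU, N., and O'NEILL, M.J., *A Sequential Cubic Programming Method with Second-Order Complexity Guarantees for Equality Constrained Optimization*, arXiv:2604.02747, 2026.

[12] GOULD, N.I.M., REES, T., and SCOTT, J.A., *Convergence and Evaluation-Complexity Analysis of a Regularized Tensor-Newton Method for Solving Nonlinear Least-Squares Problems*, Computational Optimization and Applications, Vol. 73, pp. 1–35, 2019.

[13] NABOU, Y., and NECOARA, I., *Efficiency of Higher-Order Algorithms for Minimizing Composite Functions*, Computational Optimization and Applications, Vol. 87, pp. 441–473, 2024.

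[14] WRIGHT, S.J., *Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution*, Computational Optimization and Applications, Vol. 11, pp. 253–275, 1998.

[15] NEMIROVSKI, A.S., and YUDIN, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, 1983.

[16] SIMCHOWITZ, M., EL ALAOUI, A., and RECHT, B., *Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law*, Proceedings of the 50th ACM Symposium on Theory of Computing, pp. 1249–1259, 2018.
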